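# Optimal Multilayer Spectral Graph Clustering via Matrix-Weighted Layer Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer graph is often clustered by applying spectral clustering to a convex combination of its layers. Huang, Weng and Feng found the optimal layer weights for the balanced planted partition model and left open the general multilayer stochastic block model. This paper solves that problem in their regime of partial recovery. We compute the limiting clustering error of every weight vector, and we show that the optimal weights are in general matrices, given in closed form. No embedding by outlier eigenvectors of any polynomial in the layers has smaller error, and this error can be approached without knowing the model parameters. We also determine the cost of scalar weights. With $K$ clusters and assortative layers, the best convex combination can need $(K+1)/3$ times the optimal critical signal-to-noise ratio, and it never needs more.

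## 1. Introduction

A multilayer graph records several relations on one set of nodes, such as different kinds of social ties or successive snapshots of a network. Multilayer spectral graph clustering (SGC) merges the layers into one matrix, embeds the nodes using a few eigenvectors, and groups the embedded points. Its accuracy depends on how the layers are merged.

Chen and Hero [1] studied this dependence through convex layer aggregation under a signal plus noise model. In their analysis the informative eigenvalue of the aggregated Laplacian sits at a location that does not depend on the signal. A phase transition occurs when the rest of the spectrum reaches that location. Huang, Weng and Feng [2] later found the convex weights that minimize the clustering error in the balanced planted partition model. They posed the derivation of optimal weights for general multilayer stochastic block models (SBMs) as an open problem [2, Sec. 2.3]. There are two difficulties: (1) different layers may separate different clusters, so no single number measures the quality of a layer, and (2) linear combinations are only one way to merge layers, and no benchmark covered the others.

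This paper addresses both by letting the layer weights be $K\times K$ matrices. For an arbitrary signal we give weights under which the informative eigenvalue again has a fixed location. We prove that the resulting embedding is optimal among all polynomial spectral methods. We then derive the exact error of every scalar weighting, identify when scalar weights lose nothing, and bound their critical value above and below with sharp constants.

## 2. Related Work

Summation of layers is analyzed in [3, 4] and summation of squared layers in [5]. The closest work is [2], whose exact error formula requires equal cluster sizes and planted partition layers. Theorem 2(a) removes both restrictions, using the classical outlier calculation for low-rank perturbations [6].

The detection threshold in Theorem 1(d) is the Kesten–Stigum threshold and is not new. Equation (5) below is the state evolution, for a Gaussian prior, of message passing in the matrix tensor product model [7, 8]. In sparse models with known parameters, matrix-weighted nonbacktracking walks reach the threshold [9]. Recent threshold results treat contextual multilayer SBMs [10] and non-uniform hypergraphs [11].

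Our aggregated matrix is a linearization of message passing. A matrix of this kind, with an outlier at 1, is analyzed for block-structured spiked models in [12, 13]. The distinction between scalar and matrix preprocessing also arises in multi-index models [14, 15]. Outliers of polynomials in random matrices are located in [16].

These works analyze particular algorithms, thresholds or Bayes risks. To our knowledge, the optimality of one embedding over all polynomial spectral methods is new, as is the sharp cost of convex aggregation.

## 3. Multilayer Signal Plus Noise Model

Fix the number of clusters $K\ge2$ and the number of layers $L$, and let $r=K-1$. Node $u\in\{1,\dots,n\}$ belongs to cluster $c_u$. Cluster $k$ has size $n_k$, with $n_k/n\to\pi_k>0$. In layer $\ell$, nodes $u\ne v$ are joined with probability $\Omega^{(\ell)}_{c_uc_v}$, independently over pairs and layers. Let $A_\ell$ be the adjacency matrix, and put
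$$p_\ell=n^{-2}\sum_{k,k'}n_kn_{k'}\Omega^{(\ell)}_{kk'},\qquad d_\ell=np_\ell(1-p_\ell).$$
We work in the partial recovery regime
$$\frac{d_\ell}{\log^4n}\to\infty,\qquad \frac{n\,(\Omega^{(\ell)}_{kk'}-p_\ell)}{\sqrt{d_\ell}}\to\Delta^{(\ell)}_{kk'}\in\mathbb R. \tag{1}$$
All limits of random quantities are in probability.

Choose functions $\phi_0\equiv1,\phi_1,\dots,\phi_r$ on the clusters that are orthonormal in $L^2(\pi)$, and write $\phi=(\phi_1,\dots,\phi_r)^T$. The signal of layer $\ell$ is the matrix $W_\ell$, indexed by $0,\dots,r$, with
$$[W_\ell]_{ij}=\sum_{k,k'}\pi_k\pi_{k'}\,\phi_i(k)\,\Delta^{(\ell)}_{kk'}\,\phi_j(k'),\qquad W_\ell=\begin{bmatrix}0&b_\ell^T\\ b_\ell&S_\ell\end{bmatrix}. \tag{2}$$
The symmetric matrices $S_\ell$ and the vectors $b_\ell$ are arbitrary. The vector $b_\ell$ records differences between the expected degrees of the clusters. A layer is *assortative* if $S_\ell\succeq0$.

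Let $J$ be the all-ones matrix and let $\Phi_{uj}=\phi_j(c_u)$ for $0\le j\le r$. The standardized layers are
$$Y_0=\frac Jn,\qquad Y_\ell=\frac{A_\ell-p_\ell(J-I)}{\sqrt{d_\ell}}=\frac1n\Phi W_\ell\Phi^T+N_\ell+o(1), \tag{3}$$
where $N_\ell=Y_\ell-\mathbb EY_\ell$ is the noise and the error is in operator norm. By (1), the off-diagonal entries of $N_\ell$ have variance $(1+o(1))/n$ and are bounded by $o(\log^{-2}n)$. Replacing $p_\ell$ by the observed edge density changes $Y_\ell$ by $o(1)$ in norm and affects none of the results.

## 4. Multilayer Spectral Graph Clustering via Matrix-Weighted Layer Aggregation

### 4.1 Notations and mathematical formulations

Let $F$ be a fixed self-adjoint $D\times D$ matrix of real noncommutative polynomials. Then $F(Y)=F(Y_0,\dots,Y_L)$ is a symmetric matrix of size $Dn$. The *bulk* of $F$ is the spectrum of $F(0,s_1,\dots,s_L)$, where the free semicircular operators $s_\ell$ describe the limit of the noise. It depends only on $F$.

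The eigenvalues of $F(Y)$ away from the bulk converge to points of a countable set (Lemma 2). A *window* is a closed interval, disjoint from the bulk, whose endpoints avoid that set.

A *spectral embedding* is specified by finitely many pairs of a polynomial and a window. For each pair, take an orthogonal basis of the eigenvectors of $F(Y)$ with eigenvalues in the window. Scale each to length $\sqrt n$ and cut it into $D$ vectors in $\mathbb R^n$. These vectors are the columns of the embedding, and row $u$ represents node $u$. The class includes weighted sums of standardized layers, sums of their squares, block matrices built from them, and concatenated embeddings of single layers.

An embedding has *separation matrix* $\Gamma$ if, after a rotation of its rows, the empirical law of the pairs (cluster, row) converges in 2-Wasserstein distance to the law of
$$\big(c,\ \mu+M^T\phi(c)+\xi\big),\qquad c\sim\pi,\quad \xi\sim\mathcal N(0,\Sigma)\ \text{independent},$$
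where $\operatorname{range}M^T\subseteq\operatorname{range}\Sigma$ and $\Gamma=M\Sigma^+M^T$. A row is then statistically equivalent to $\Gamma^{1/2}\phi(c)$ plus standard Gaussian noise. The *error* of the embedding is the Bayes error of this mixture,
$$\operatorname{err}(\Gamma)=1-\int_{\mathbb R^r}\max_k\pi_k\,\varphi\big(z-\Gamma^{1/2}\phi(k)\big)\,dz, \tag{4}$$
where $\varphi$ is the standard Gaussian density. Blind guessing has error $\operatorname{err}(0)$.

Section E of the supplement shows that $\operatorname{err}$ is strictly decreasing in the semidefinite order. It also shows that, when the $K$ centers are distinct, fitting a Gaussian mixture to the rows gives a misclustering rate arbitrarily close to (4).

### 4.2 Phase transitions under matrix weights

On symmetric $r\times r$ matrices with the trace inner product, define
$$\mathcal T(X)=\sum_\ell S_\ell XS_\ell,\qquad B=\sum_\ell b_\ell b_\ell^T .$$
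Let $\rho$ be the largest eigenvalue of the self-adjoint map $\mathcal T$. Consider the equation
$$\Gamma=B+\mathcal T\big(I-(I+\Gamma)^{-1}\big),\qquad \Gamma\succeq0. \tag{5}$$
Its right side is monotone in $\Gamma$ and is at most $\Gamma_0=B+\mathcal T(I)$. The iterates $\Gamma_0,\Gamma_1,\dots$ of the right side therefore decrease to the largest solution, which we call $\Gamma_*$.

We weight each layer by its own signal matrix:
$$H(Y)=\Pi\Big[\sum_{\ell=1}^LW_\ell\otimes Y_\ell+\Big(e_0e_0^T-\sum_{\ell=1}^LW_\ell^2\Big)\otimes I\Big]\Pi,\qquad \Pi=\operatorname{diag}(Y_0,I,\dots,I). \tag{6}$$
Here $e_0,\dots,e_r$ is the standard basis of $\mathbb R^K$. The projection $\Pi$ restricts block $0$ to constant vectors.

Call a nonzero $X\succeq0$ *critical* if $\mathcal T(X)=X$ and $BX=0$. When the signal is rescaled, critical matrices exist for at most finitely many scale factors.

**Theorem 1 (matrix weights).** *Under (1) the following hold.*

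*(a) Every spectral embedding has a separation matrix $\Gamma$, and $\Gamma\preceq\Gamma_*$. Its error is therefore at least $\operatorname{err}(\Gamma_*)$.*

*(b) If there is no critical matrix, the bulk of $H$ lies strictly below 1. For every window $[a,\infty)$ with $a<1$, the embedding given by $H$ has separation matrix exactly $\Gamma_*$. If critical matrices exist, the same holds after the weights in (6) are set to zero on their ranges.*

*(c) There is a sequence of spectral embeddings, defined from $K$, $L$ and one auxiliary random number, whose separation matrices converge almost surely to $\Gamma_*$ in every model.*

*(d) $\operatorname{err}(\Gamma_*)<\operatorname{err}(0)$ if and only if $B\ne0$ or $\rho>1$.*

Theorem 1(a) and (b) identify (2) as the optimal weight formula for the general multilayer SBM. The comparison is in the semidefinite order, so the same weights are optimal for separating every pair of clusters.

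Theorem 1(c) shows that knowledge of the parameters is not needed to approach the optimal error. Each embedding in the sequence uses a bounded number of eigendecompositions of size $Kn$.

Theorem 1(d) locates the phase transition. When degrees carry no information, $\rho$ is the signal-to-noise ratio and its critical value is 1.

### 4.3 Phase transitions under scalar weights

For a unit vector $w\in\mathbb R^L$, let $Y^w=\sum_\ell w_\ell Y_\ell$, and define $S^w$ and $b^w$ likewise. Convex aggregation is the case $w\ge0$, in which $A_\ell$ receives weight proportional to $w_\ell/\sqrt{d_\ell}$. As in [1], we remove the constant direction. The *scalar embedding* consists of all outlier eigenvectors of $(I-Y_0)Y^w(I-Y_0)$, together with the centered degree vector $Y^w\mathbf 1$. Put
$$\rho_{\rm cvx}=\max_{\|w\|=1,\ w\ge0}\|S^w\|^2,\qquad \rho_{\rm sgn}=\max_{\|w\|=1}\|S^w\|^2 .$$
The subscript $+$ denotes the positive part of a number or a symmetric matrix.

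**Theorem 2 (scalar weights).** *Under (1) the following hold.*

*(a) The scalar embedding has separation matrix*
$$\Gamma(w)=\big((S^w)^2-I\big)_++b^w(b^w)^T .$$
*The optimal convex weights are thus the minimizers of $\operatorname{err}(\Gamma(w))$.*

*In the remaining parts assume $B=0$.*

*(b) Some convex aggregation beats blind guessing if and only if $\rho_{\rm cvx}>1$. Moreover,*
$$\rho_{\rm cvx}=\max_{\|v\|=1,\ \pm}\ \sum_\ell(\pm v^TS_\ell v)_+^2 ,$$
*and a maximizer gives weights $w_\ell\propto(\pm v^TS_\ell v)_+$ that attain it. Computing $\rho_{\rm cvx}$ is NP-hard when $K$ and $L$ are part of the input.*

*(c) If $\Gamma_*\succ0$, then $w$ attains the optimal error $\operatorname{err}(\Gamma_*)$ if and only if $S_\ell=w_\ell S^w$ for all $\ell$.*

*(d) For assortative layers,*
$$\rho_{\rm cvx}\le\rho\le\frac{K+1}{3}\,\rho_{\rm cvx}.$$
*For arbitrary layers, $\rho_{\rm sgn}\le\rho\le\frac{K+1}2\rho_{\rm sgn}$. The first upper bound is attained for every $K\ge2$, and the second for every $K\ge3$.*

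Theorem 2(a) answers the question of [2] within the class of convex weights. In the balanced planted partition model $S_\ell=\theta_\ell I$ and $b_\ell=0$, so the optimum is $w\propto\theta$, which is their formula. In that model $\Gamma(w)=\Gamma_*$ at the optimum, so their weights are optimal among all spectral embeddings.

Theorem 2(b) and (c) explain why the formula does not extend as a scalar formula. Scalar weights are hard to optimize in general. When $\Gamma_*\succ0$, they are strictly suboptimal unless all layers carry the same signal up to scale.

Theorem 2(d) measures the loss. In a sparse graph, multiplying all edge probabilities by $t$ multiplies $\rho$ and $\rho_{\rm cvx}$ by $t$. Convex aggregation of assortative layers can therefore need $(K+1)/3$ times as many edges as (6). The upper and lower bounds coincide when $K=2$.

The proofs of both theorems are in the supplement.

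## 5. Examples

### 5.1 Phase transitions with complementary layers

Take three equal clusters and three layers, where layer $\ell$ separates cluster $\ell$ from the other two. Then $B=0$ and $S_\ell=\theta a_\ell a_\ell^T$, with $\theta>0$ and unit vectors $a_\ell\in\mathbb R^2$ at angles of $120^\circ$. We have $\sum_\ell a_\ell a_\ell^T=\frac32I$ and $\sum_\ell\langle a_\ell,v\rangle^4=\frac98\|v\|^4$. Hence
$$\Gamma_*=\big(\tfrac32\theta^2-1\big)_+I,\qquad \rho_{\rm cvx}=\tfrac98\theta^2 .$$
For $2/3<\theta^2\le8/9$, every scalar embedding is uninformative, while (6) gives three distinct centers.

### 5.2 Phase transitions with drifting clusters

Let each node have a state $\sigma_\ell\in\{\pm1\}$ at time $\ell$, following a symmetric stationary Markov chain with correlations $e^{-\epsilon|\ell-\ell'|}$. The clusters are the $2^L$ trajectories, and $\Delta^{(\ell)}_{\sigma\sigma'}=\theta\sigma_\ell\sigma'_\ell$ with $\theta>0$. Convex aggregation is then smoothing over time.

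Here $B=0$ and $S_\ell=\theta a_\ell a_\ell^T$, with $\langle a_\ell,a_{\ell'}\rangle=e^{-\epsilon|\ell-\ell'|}$. Thus $\rho$ is the top eigenvalue of the Gram matrix $\theta^2e^{-2\epsilon|\ell-\ell'|}$. As $L\to\infty$ it tends to $\theta^2\coth\epsilon$, in agreement with the threshold predicted in [17].

The function $e^{-|t-t'|}$ is the reproducing kernel of the squared norm $\frac12\int(f^2+f'^2)$. The sequences $\langle a_\ell,v\rangle$ with $\|v\|\le1$ are therefore exactly the samples $f(\epsilon\ell)$ of functions in its unit ball. On that ball $|f|\le1$ and $\int|(f^4)'|\le4$, so $\epsilon\sum_{\ell\in\mathbb Z} f(\epsilon\ell)^4$ is within $4\epsilon$ of $\int f^4$.

Sz.-Nagy's inequality $\int f^4\le3^{-1/2}\|f'\|_2\|f\|_2^3$ [18] gives $\int f^4\le3/4$ on the ball, with equality for $f=\frac{\sqrt3}2\operatorname{sech}$. By Theorem 2(b),
$$\lim_{\epsilon\to0}\lim_{L\to\infty}\frac{\rho}{\rho_{\rm cvx}}=\frac43 .$$
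The smoothing weights $w_\ell\propto\operatorname{sech}^2(\epsilon(\ell-L/2))$ asymptotically attain $\rho_{\rm cvx}$.

## 6. Conclusion

In the partial recovery regime of the general multilayer SBM, the optimal spectral aggregation weights each layer by its signal matrix. Its error is given by (4) and (5). Convex weights lose a factor of at most $(K+1)/3$ in the critical signal-to-noise ratio for assortative layers, and this is sharp.

The optimality statement concerns the class in Section 4.1, with $K$ and $L$ fixed. It does not cover entrywise operations, such as refinement by belief propagation or subtraction of a diagonal degree matrix. We have not addressed the separate question in [2] about rates for estimating the weights.

## Supplement: Proofs

### A. The limiting operators

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $\delta_\omega$, indexed by finite words $\omega$ in the letters $1,\dots,L$. Define
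$$s_\ell\delta_\omega=\begin{cases}\delta_{\ell\omega}+\delta_{\omega'}&\text{if }\omega=\ell\omega',\\ \delta_{\ell\omega}&\text{otherwise},\end{cases}\qquad s_0=0 .$$
Then $s_1,\dots,s_L$ is the standard free semicircular family. For a polynomial $q$ in variables $z_0,\dots,z_L$, put $\tau(q)=\langle\delta_\emptyset,q(s)\delta_\emptyset\rangle$. It is standard that $\tau(qq')=\tau(q'q)$.

We use the following case of the strong asymptotic freeness theorem of Brailovskaya and van Handel [19].

**Fact.** *Let $N_1,\dots,N_L$ be independent symmetric $n\times n$ matrices with independent centered entries. Suppose that the entries have variance $O(1/n)$ and are bounded by $o(\log^{-2}n)$, and that $\|\mathbb EN_\ell^2-I\|\to0$. Then $\|q(N)\|\to\|q(s)\|$ in probability for every polynomial $q$.*

Our noise satisfies these conditions. We set $N_0=0$.

Let $\mathcal H=\mathcal F\otimes\mathbb R^K$, with $s_\ell$ acting on the first factor, and let $x_j=\delta_\emptyset\otimes e_j$. Define
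$$y_0=x_0x_0^*,\qquad y_\ell=s_\ell+\sum_{i,k=0}^r[W_\ell]_{ik}\,x_ix_k^* .$$
Write $\psi^\circ$ for the component of $\psi\in\mathcal H$ orthogonal to $x_0,\dots,x_r$. Give $\mathbb R^n$ the inner product $\langle f,g\rangle=\frac1n\sum_uf_ug_u$.

**Lemma 1.** *There are random linear maps $\iota:\mathcal H\to\mathbb R^n$ with $\|\iota\|\le1+o(1)$ and $\iota x_j=(\phi_j(c_u))_u$ such that, for fixed vectors in $\mathcal H$:*

*(i) $\langle\iota\psi,\iota\psi'\rangle\to\langle\psi,\psi'\rangle$.*

*(ii) $\|N_\ell\iota\psi-\iota s_\ell\psi\|\to0$ and $\|Y_\ell\iota\psi-\iota y_\ell\psi\|\to0$.*

*(iii) For a finite family $(\psi_a)$, the empirical law of $(c_u,((\iota\psi_a)_u)_a)$ converges in 2-Wasserstein distance to that of*
$$\Big(c,\ \big(\textstyle\sum_{j=0}^r\langle x_j,\psi_a\rangle\phi_j(c)+\xi_a\big)_a\Big),$$
*where $\xi$ is centered Gaussian, independent of $c$, with covariance $\langle\psi_a^\circ,\psi_{a'}^\circ\rangle$.*

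*Proof.* We use tree counting, as in [20]. For $\omega=\ell_1\cdots\ell_t$ put
$$g_{\omega,j}(u)=\sum_{u=u_0,u_1,\dots,u_t\ \text{distinct}}[N_{\ell_1}]_{u_0u_1}\cdots[N_{\ell_t}]_{u_{t-1}u_t}\,\phi_j(c_{u_t}).$$

*Moments.* Expand the expectation of $\frac1n\sum_u1\{c_u=k\}\prod_ag_{\omega_a,j_a}(u)$ for nonempty words $\omega_a$. Group the terms by their pattern of coincident nodes. Consider a pattern with $v$ nodes and $e$ distinct noise variables, and view the variables as the edges of a connected multigraph.

The pattern contributes zero if some variable occurs once. Otherwise it contributes $O(n^{v-1-e})$, and $o(n^{v-1-e})$ if some variable occurs more than twice. Since $v\le e+1$, only trees with every edge used exactly twice survive.

In such a tree, each self-avoiding path moves away from the root $u$. Exactly two paths enter each branch at the root, and they must then coincide, including their layers. Such a pair contributes $1\{\omega_a=\omega_{a'}\}\,\mathbb E[\phi_{j_a}(c)\phi_{j_{a'}}(c)]$. The limit is therefore $\pi_k$ times Wick's formula for independent standard Gaussians.

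The square of the average involves two roots and has normalization $n^{-2}$. Connected patterns contribute $O(1/n)$ and disconnected ones factorize, so the variance tends to zero. Hence the empirical law of $c_u$ and finitely many $g_{\omega,j}(u)$, with $\omega\neq\emptyset$, converges with all moments to that of $c$ and independent standard Gaussians.

*Recursion.* For $\omega=\emptyset$ we have $N_\ell g_{\omega,j}=g_{\ell\omega,j}$. Otherwise the difference $N_\ell g_{\omega,j}-g_{\ell\omega,j}$ is a sum over walks that revisit their root. Walks whose variables contain a cycle, including two parallel edges, have negligible total mean square by the count above.

The remaining walks exist only if $\omega=\ell\omega'$. They start by crossing one edge twice and then follow a path for $\omega'$. Call their sum $R$. In a surviving pattern the doubled edge is pendant and contributes a factor 1. So $\mathbb E\|R\|^2$, $\mathbb E\langle R,g_{\omega',j}\rangle$ and $\mathbb E\|g_{\omega',j}\|^2$ all tend to 1, and $\|R-g_{\omega',j}\|\to0$.

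*Definition of $\iota$.* Set $\iota(\delta_\omega\otimes e_j)=g_{\omega,j}$ for words of length at most $t_n$, and zero for longer words. Let $t_n\to\infty$ slowly enough that the Gram matrix of these vectors is $I+o(1)$ in norm. Claims (i), (iii) and the first half of (ii) hold for finitely supported vectors. They extend to $\mathcal H$ by approximation, because $\|\iota\|$ and $\|N_\ell\|$ are bounded with probability tending to 1.

Finally, (3) says that
$$Y_\ell-N_\ell=\iota(y_\ell-s_\ell)\iota^*+o(1),\qquad 0\le\ell\le L. \tag{7}$$
This gives the second half of (ii). ∎

The operator $F(y)$ is a finite-rank perturbation of $F(s)$. Its spectrum outside the bulk thus consists of isolated eigenvalues of finite multiplicity. These form the countable set that the endpoints of a window must avoid.

**Lemma 2.** *Let $E_n$ and $E$ be the spectral projections of $F(Y)$ and $F(y)$ on a window. Then $E$ has finite rank and $\|E_n-\iota E\iota^*\|\to0$, with $\iota$ applied blockwise.*

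*Proof.* For a monomial $q$, telescoping gives
$$q(y)-q(s)=\sum_{\ell}\ \sum_{q=q'z_\ell q''}q'(y)\,(y_\ell-s_\ell)\,q''(s). \tag{8}$$
The same identity holds for $Y$ and $N$. By (7) and Lemma 1(ii), every polynomial $q$ satisfies
$$q(Y)-q(N)=\iota\big(q(y)-q(s)\big)\iota^*+o(1).$$

Let $f$ be continuous and vanish near the bulk. Approximate $f$ within $\eta$ by a polynomial $\tilde f$ on a fixed interval that contains all the spectra involved with probability tending to 1. Then $\|\tilde f(F(s))\|\le\eta$. The Fact, applied to each entry, gives $\|\tilde f(F(N))\|\le D\eta+o(1)$. Applying the last display to the entries of $\tilde f(F)$ and letting $\eta\to0$ yields
$$\|f(F(Y))-\iota f(F(y))\iota^*\|\to0 .$$

First take $f$ to be a narrow bump at an endpoint of the window. This shows that, with probability tending to 1, $F(Y)$ has no eigenvalue near that endpoint. Then take $f$ equal to the indicator of the window away from the endpoints. ∎

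Consequently, up to a rotation and an error $o(1)$, the columns of a spectral embedding are the vectors $\iota\psi_a$, where the $\psi_a$ are the blocks of outlier eigenvectors of the operators $F(y)$.

### B. The subspace accessible to spectral methods

For $0\le j\le r$ define
$$\zeta_j=x_j-\sum_{\ell,k}[W_\ell]_{kj}\,s_\ell x_k=x_j+\sum_{\ell,k}[W_\ell^2]_{kj}\,x_k-\sum_{\ell,k}[W_\ell]_{kj}\,y_\ell x_k. \tag{9}$$
The following identity, an analogue of Gaussian integration by parts, is the main step.

**Lemma 3.** *For every polynomial $q$, every $0\le i\le r$ and every $1\le j\le r$,*
$$\langle x_i,q(y)\zeta_j\rangle=\tau(q)\,1\{i=j\}.$$

*Proof.* First let $q$ be a monomial without $z_0$. By (8),
$$\langle x_i,q(y)x_j\rangle-\tau(q)1\{i=j\}=\sum_{\ell,k}[W_\ell]_{kj}\sum_{q=q'z_\ell q''}\langle x_i,q'(y)x_k\rangle\,\tau(q'').$$

We claim that the inner sum equals $\langle x_i,q(y)s_\ell x_k\rangle$. Apply the factors of $q(y)$ one at a time to $s_\ell x_k=\delta_\ell\otimes e_k$, and expand into paths on words. Split each path at the first time its word is empty. Until then the $y$ operators act as the $s$ operators, and the step that empties the word has letter $\ell$. The earlier steps form a factor $q''$ that leads from the word $\ell$ back to itself without deleting its last letter. Their total weight is $\tau(q'')$. The later steps contribute $\langle x_i,q'(y)x_k\rangle$. This proves the claim, and hence the lemma for such $q$.

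Taking $i=0$ gives $y_0q(y)\zeta_j=0$. Both sides of the identity therefore vanish for monomials that contain $z_0$. ∎

Let $\mathcal A$ be the orthogonal complement of all vectors $q(y)\zeta_j$ with $j\ge1$, and let $P$ be the projection on $\mathcal A$. The space $\mathcal A^\perp$ is invariant under the self-adjoint operators $y_0,\dots,y_L$, so $P$ commutes with them. By Lemma 3, $x_0\in\mathcal A$.

**Lemma 4.** *Every block of every outlier eigenvector of every $F(y)$ lies in $\mathcal A$.*

*Proof.* An outlier eigenprojection has the form $E=f(F(y))$, with $f$ continuous and zero on the bulk. So each entry $E_{aa'}$ is a norm limit of operators $q_t(y)$ with $\|q_t(s)\|\to0$. For polynomials $q,q'$ and $j\geq1$, Lemma 3 gives
$$\langle q'(y)x_i,\ E_{aa'}\,q(y)\zeta_j\rangle=\lim_t\tau(q'^*q_tq)\,1\{i=j\}=0 .$$
By induction on word length, the vectors $q'(y)x_i$ span a dense subspace. Thus $E_{aa'}$ vanishes on $\mathcal A^\perp$, and its adjoint $E_{a'a}$ has range in $\mathcal A$. ∎

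**Lemma 5.** *The matrix $Q_*=(\langle x_i,Px_j\rangle)_{i,j=1}^r$ satisfies $I-Q_*=(I+\Gamma_*)^{-1}$.*

*Proof.* The lower right block of $\sum_\ell W_\ell^2$ is $\Gamma_0$. Let $C=I+\Gamma_0-\sum_\ell S_\ell z_\ell$, an $r\times r$ matrix of polynomials. Applying $I-P$ to (9) gives
$$\zeta_j=\sum_{k=1}^rC_{jk}(y)(I-P)x_k,\qquad j\ge1 .$$

Take $\psi=\sum_{j\ge1}q_j(y)\zeta_j$ and put $h=(q_j^*(s)\delta_\emptyset)_j\in\mathbb R^r\otimes\mathcal F$. Lemma 3 and the trace property give
$$\|\psi\|^2=\sum_{j,k}\tau(C_{jk}q_j^*q_k)=\langle h,C(s)h\rangle .$$
Write $h_\omega\in\mathbb R^r$ for the coefficient of $\delta_\omega$ in $h$. For $v\in\mathbb R^r$, Lemma 3 also gives $\langle\sum_iv_ix_i,\psi\rangle=v^Th_\emptyset$.

The vectors $\psi$ are dense in $\mathcal A^\perp$, and $h$ ranges over all finitely supported vectors. Hence
$$v^T(I-Q_*)v=\Big\|(I-P)\sum_iv_ix_i\Big\|^2=\sup_h\big\{2v^Th_\emptyset-\langle h,C(s)h\rangle\big\},$$
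where
$$\langle h,C(s)h\rangle=\sum_\omega h_\omega^T(I+\Gamma_0)h_\omega-2\sum_{\omega,\ell}h_{\ell\omega}^TS_\ell h_\omega. \tag{10}$$

Fix $h_\emptyset$ and minimize (10) over $h$ supported on words of length at most $t$. We claim that the minimum is $h_\emptyset^T(I+\Gamma_t)h_\emptyset$. This is clear for $t=0$. For the inductive step, minimize within each of the $L$ subtrees of the empty word, and then over their roots $h_\ell$. The resulting quadratic form has matrix
$$I+\Gamma_0-\sum_\ell S_\ell(I+\Gamma_t)^{-1}S_\ell=I+\Gamma_{t+1}.$$
The supremum is therefore $\lim_tv^T(I+\Gamma_t)^{-1}v=v^T(I+\Gamma_*)^{-1}v$. ∎

### C. Proof of Theorem 1

**(a)** Let $\mathcal M$ be the span of $x_0$ and the limiting columns $\psi_a$ of the embedding. Let $P_{\mathcal M}$ be the projection on $\mathcal M$, and put $Q=(\langle x_i,P_{\mathcal M}x_j\rangle)_{i,j\ge1}$. By Lemmas 4 and 5, $Q\preceq Q_*\prec I$.

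Removing constants and linear redundancies does not change the separation matrix. We may thus take $(\psi_a)$ to be an orthonormal basis of $\mathcal M\cap x_0^\perp$. Lemmas 1(iii) and 2 give a Gaussian mixture with $M_{ja}=\langle x_j,\psi_a\rangle$ and $\Sigma=I-M^TM$. Since $MM^T=Q$, the matrix $\Sigma$ is invertible and
$$\Gamma=M(I-M^TM)^{-1}M^T=(I-Q)^{-1}-I\preceq(I-Q_*)^{-1}-I=\Gamma_*. \tag{11}$$

**(b)** *The eigenvector.* Let $x=(x_0,\dots,x_r)\in\mathcal H^K$. By (6), (9) and $y_0\zeta_0=x_0$,
$$x-H(y)x=(0,\zeta_1,\dots,\zeta_r).$$
Apply $P$ to each block, and put $m=(Px_0,\dots,Px_r)$. We obtain
$$H(y)\,m=m. \tag{12}$$

*The bulk.* Suppose there is no critical matrix. We have $H(s)=0\oplus(I-C(s))$. For any $Z\succ0$,
$$2h_{\ell\omega}^TS_\ell h_\omega\le h_{\ell\omega}^TZ^{-1}h_{\ell\omega}+h_\omega^TS_\ell ZS_\ell h_\omega .$$
Substituting in (10) gives $C(s)\succeq\big(I+\Gamma_0-Z^{-1}-\mathcal T(Z)\big)\otimes I$, which is the elementary half of Lehner's formula [21].

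Consider the convex cone $\{\mathcal T(X)-X+\beta B: X=X^T,\ \beta\ge0\}$. If it contained no positive definite matrix, separation would give a nonzero $X'\succeq0$ with $\mathcal T(X')=X'$ and $\langle X',B\rangle\le0$. Such an $X'$ is critical. So $\mathcal T(X)-X+\beta B\succ0$ for some $X$ and $\beta$. With $Z=I-tX$ and small $t>0$,
$$I+\Gamma_0-Z^{-1}-\mathcal T(Z)=B+t\big(\mathcal T(X)-X\big)+O(t^2)\succ0 .$$
The bulk of $H$ thus lies strictly below 1.

*The separation matrix.* By (12), each block $m_j$ lies in $\mathcal M$. Since $\mathcal M\subseteq\mathcal A$, we get $P_{\mathcal M}x_j=P_{\mathcal M}m_j=m_j$. Hence $Q=Q_*$, and equality holds in (11).

*Critical models.* Sums of critical matrices are critical. So a critical $X$ of maximal rank has a range $\mathcal R$ that contains the ranges of all the others. For $v\perp\mathcal R$ we have $0=v^TXv=\sum_\ell v^TS_\ell XS_\ell v$, so $S_\ell v\perp\mathcal R$. Also $b_\ell\perp\mathcal R$. Choose $\phi$ so that $\mathcal R$ is a coordinate subspace. The matrices $W_\ell$ are then block diagonal.

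Pairing (5) with $X$ gives $\langle X,\Gamma_*^2(I+\Gamma_*)^{-1}\rangle=0$. Hence $\Gamma_*$ and $Q_*$ vanish on $\mathcal R$, and $m_j=0$ for the corresponding coordinates. Setting that block of the weights to zero therefore preserves (12). The other block has no critical matrix, so the preceding argument applies.

**(c)** For a tuple $V=(V_1,\dots,V_L)$ of symmetric $K\times K$ matrices, define $H_V$ by (6) with $V$ in place of $W$. Let $\lambda(V)$ be the top of its bulk, which is a continuous function of $V$ alone. Draw $U$ uniformly from $[1,2]$.

The $t$-th embedding uses all $V$ with entries in $t^{-1}\mathbb Z\cap[-t,t]$, with the intervals $[\lambda(V)+U/t,\infty)$. Almost surely these are windows.

Choose grid points $V^{(t)}$ converging to the weights of part (b). Then $\|(H_{V^{(t)}}(y)-I)m\|\to0$, while the lower endpoints of their windows converge to a number below 1. By the spectral theorem, the component of $m$ outside the window tends to zero. Writing $\mathcal M_t$ for the limiting span of the $t$-th embedding, we get $P_{\mathcal M_t}x_j=P_{\mathcal M_t}m_j\to m_j$. Thus $Q\to Q_*$, and (11) finishes the proof.

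**(d)** By strict monotonicity of $\operatorname{err}$, we must decide when $\Gamma_*\ne0$. If $B\ne0$, this holds because $\Gamma_*\succeq B$. Let $B=0$.

If $\Gamma_*\ne0$, then $\langle Q_*,\mathcal T(Q_*)\rangle=\langle Q_*,\Gamma_*\rangle>\langle Q_*,Q_*\rangle$, so $\rho>1$.

Conversely, $\mathcal T$ preserves the semidefinite cone, so $\langle X,\mathcal T(X)\rangle\le\langle|X|,\mathcal T(|X|)\rangle$ for symmetric $X$. Hence $\rho$ has an eigenvector $X\succeq0$, which we scale to operator norm 1. If $\rho>1$, the matrix $\Gamma=(\rho-1)X$ satisfies
$$\mathcal T\big(I-(I+\Gamma)^{-1}\big)\succeq\mathcal T(\Gamma)/\rho=\Gamma .$$
By induction $\Gamma\preceq\Gamma_t$ for all $t$, so $\Gamma_*\ne0$. ∎

### D. Proof of Theorem 2

**(a)** Write $s^w=\sum_\ell w_\ell s_\ell$ and $y^w=\sum_\ell w_\ell y_\ell$. The bulk is $[-2,2]$. On $\mathcal F\otimes e_0$, the operator $(I-y_0)y^w(I-y_0)$ is a compression of $s^w$ and has no outliers.

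Let $v$ be a unit eigenvector of $S^w$ with eigenvalue $\theta$. On $\mathcal F\otimes v$ the operator is $s^w+\theta\,\delta_\emptyset\delta_\emptyset^*$. The orthonormal vectors $f_t=\sum w_{\ell_1}\cdots w_{\ell_t}\delta_{\ell_1\cdots\ell_t}$ satisfy $s^wf_t=f_{t+1}+f_{t-1}$, with $f_{-1}=0$. Their closed span is invariant, and the perturbation vanishes on its complement.

Solving the recurrence shows that an outlier exists exactly when $|\theta|>1$. Its eigenvalue is $\theta+1/\theta$ and its eigenvector is $\sum_{t\geq0}\theta^{-t}f_t\otimes v$. By Lemma 1(iii), this column has signal $v^T\phi(c)$ and noise variance $1/(\theta^2-1)$.

The degree vector is the outlier eigenvector of $Y^wY_0Y^w$. Its limit is $f_1\otimes e_0+\sum_jb^w_jx_j$, with signal $(b^w)^T\phi(c)$ and noise variance 1. The noise components of all these columns are orthogonal. Their contributions $(\theta^2-1)vv^T$ and $b^w(b^w)^T$ therefore add up to $\Gamma(w)$.

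**(b)** By (a), $\Gamma(w)\ne0$ exactly when $\|S^w\|>1$. Write $\|S^w\|=\max_{v,\pm}\sum_\ell w_\ell(\pm v^TS_\ell v)$ and maximize over $w\ge0$ by Cauchy–Schwarz. This gives the formula and the weights. Without the sign constraint it gives $\rho_{\rm sgn}=\max_{\|v\|=1}\sum_\ell(v^TS_\ell v)^2$.

For hardness, take a graph on $r$ vertices with clique number $\kappa$, and use one layer $e_ie_j^T+e_je_i^T$ for each edge $ij$. The Motzkin–Straus theorem [22] states that the maximum of $\sum_{ij\text{ edge}}t_it_j$ over the probability simplex is $\frac12(1-1/\kappa)$. Taking $t_i=v_i^2$ gives $\rho_{\rm cvx}=2(1-1/\kappa)$.

**(c)** By Theorem 1(a) and strict monotonicity, $w$ attains the optimal error exactly when $\Gamma(w)=\Gamma_*$. In that case $Q_*=I-(S^w)^{-2}\succ0$ and $\Gamma_*=S^wQ_*S^w$. Complete $w$ to an orthonormal basis of $\mathbb R^L$ by vectors $w'$. Equation (5) becomes
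$$\Gamma_*=S^wQ_*S^w+\sum_{w'}S^{w'}Q_*S^{w'} .$$
So every $S^{w'}$ vanishes, which means $S_\ell=w_\ell S^w$.

Conversely, if $S_\ell=w_\ell S^w$, the iteration for (5) is diagonal in an eigenbasis of $S^w$. Its limit is $((S^w)^2-I)_+$.

**(d)** Testing $\mathcal T$ on $vv^T$ gives $\rho\ge\rho_{\rm sgn}$. For assortative layers, $\rho_{\rm sgn}=\rho_{\rm cvx}$ by (b).

For the upper bounds, take $X\succeq0$ with $\mathcal T(X)=\rho X$ and $\operatorname{tr}X^2=1$, and let $g\sim\mathcal N(0,X)$. Then $\mathbb E\|g\|^4=(\operatorname{tr}X)^2+2\le K+1$. Hence
$$(K+1)\rho_{\rm sgn}\ \ge\ \sum_\ell\mathbb E(g^TS_\ell g)^2=\sum_\ell(\operatorname{tr}XS_\ell)^2+2\rho .$$
This proves the bound for arbitrary layers. If $S_\ell\succeq0$, then $(\operatorname{tr}XS_\ell)^2\ge\operatorname{tr}(XS_\ell XS_\ell)$, so the right side is at least $3\rho$.

For sharpness we use $\rho\ge\operatorname{tr}\mathcal T(I)/r$.

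- *Assortative layers.* Let $a\in\mathbb R^r$ have independent coordinates equal to $\pm\sqrt3$ with probability $1/6$ each, and to 0 otherwise. Its moments up to order four are Gaussian. Use one layer $\sqrt{\Pr(a)}\,aa^T$ for each value of $a$. Then $\rho_{\rm cvx}=3$ and $\rho\ge\mathbb E\|a\|^4/r=K+1$.
- *Arbitrary layers, $r\ge2$.* Use an orthonormal basis of the traceless symmetric matrices. Then $\rho_{\rm sgn}=1-1/r$ and $\rho\ge(r+2)(r-1)/(2r)=\frac{K+1}{2}\rho_{\rm sgn}$. ∎

### E. The clustering step

*Strict monotonicity.* Let $\Lambda\succeq0$ be nonzero. An observation with separation matrix $\Gamma+\Lambda$ is equivalent to one with separation matrix $\Gamma$, together with $z'=\Lambda^{1/2}\phi(c)+g'$ for an independent standard Gaussian $g'$.

Choose $v$ so that $v^T\Lambda^{1/2}\phi(k)$ is not constant in $k$, and fix the first observation. For large $t$, the most probable clusters when $z'$ is near $tv$ maximize this function. When $z'$ is near $-tv$ they minimize it. Any rule that ignores $z'$ is therefore suboptimal with positive probability, so $\operatorname{err}(\Gamma+\Lambda)<\operatorname{err}(\Gamma)$.

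*Attaining the error.* Suppose the $K$ centers are distinct. Add independent $\mathcal N(0,\eta I)$ noise to the rows. The separation matrix becomes $M(\Sigma+\eta I)^{-1}M^T$, which tends to $\Gamma$ as $\eta\to0$. Fit a mixture of $K$ Gaussians with a common covariance by minimizing the 2-Wasserstein distance to within $o(1)$. This procedure is unaffected by rotations, and the fitted laws converge to the true mixture.

Along subsequences, the fitted covariance and proportions converge, as do the centers with positive limiting proportion. Finite Gaussian mixtures are identifiable [23], so these limits are the true parameters up to a permutation. The limiting Bayes rule has boundaries contained in hyperplanes, which have measure zero. The misclustering rate of the fitted rule therefore converges to $\operatorname{err}(M(\Sigma+\eta I)^{-1}M^T)$, which tends to $\operatorname{err}(\Gamma)$ as $\eta\to0$. ∎

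## References

[1] P.-Y. Chen and A. O. Hero, "Multilayer spectral graph clustering via convex layer aggregation," arXiv:1609.07200, 2016. Extended version: arXiv:1708.02620.

[2] S. Huang, H. Weng, and Y. Feng, "Spectral clustering via adaptive layer aggregation for multi-layer networks," arXiv:2012.04646.

[3] D. Taylor, S. Shai, N. Stanley, and P. J. Mucha, "Enhanced detectability of community structure in multilayer networks through layer aggregation," arXiv:1511.05271.

[4] S. Paul and Y. Chen, "Spectral and matrix factorization methods for consistent community detection in multi-layer networks," arXiv:1704.07353.

[5] J. Lei and K. Z. Lin, "Bias-adjusted spectral clustering in multi-layer stochastic block models," *J. Amer. Statist. Assoc.*, 2023.

[6] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

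[7] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[8] R. Rossetti and G. Reeves, "Approximate message passing for the matrix tensor product model," preprint, 2023.

[9] S. Liu, S. Mohanty, and P. Raghavendra, "On statistical inference when fixed points of belief propagation are unstable," *FOCS*, 2021.

[10] S. Gong, D. Huang, and Z. Li, "Fundamental limits of community detection in contextual multi-layer stochastic block models," arXiv:2602.08173.

[11] M. Fernandez V, L. Stephan, and Y. Zhu, "Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model," arXiv:2604.20907.

[12] P. Mergny, J. Ko, and F. Krzakala, "Spectral phase transition and optimal PCA in block-structured spiked models," *ICML*, 2024.

[13] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II," preprint, 2024.

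[14] F. Kovačević, Y. Zhang, and M. Mondelli, "Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery," *COLT*, 2025.

[15] L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, and B. Loureiro, "Optimal spectral transitions in high-dimensional multi-index models," preprint, 2025.

[16] S. Belinschi, H. Bercovici, and M. Capitaine, "On the outlying eigenvalues of a polynomial in large independent random matrices," *Int. Math. Res. Not.*, 2021.

[17] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, 2016.

[18] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, 1941.

[19] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024.

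[20] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[21] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

[22] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

[23] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, 1968.
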